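# The Statistical Price of Triangular Structure in Transport Maps for Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a Bayesian update can be learned from $N$ samples when its transport map is one of $M$ given block-triangular optimal transport maps. For 2-bi-Lipschitz maps with $k$ blocks, and priors on the unit ball with Poincaré constant at most one, the worst-case minimax error in the map is $(\log M/N)^{2^{-k}}$, up to constants depending only on $k$. When the prior is known only through samples, the loss carries over to the Wasserstein error of the posterior, for every update that acts on one prior sample at a time. With just two candidate Knothe–Rosenblatt maps in dimension $n$, no such update guarantees a rate better than $N^{-(2+o(1))/n}$. Inverse polynomial accuracy can require exponentially many samples even when the likelihood is known and the prior density lies between $1/2$ and $2$ on the unit cube. For Brenier candidates, polynomially many samples suffice.

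**Keywords.** Nonlinear filtering, optimal transport, Knothe–Rosenblatt rearrangement, minimax rates, simulation based inference.

**MSC codes.** 60G35, 49Q22, 62C20, 62F15.

## 1. Introduction

This paper determines how the shape of a transport map affects the number of samples needed to learn a Bayesian update. We consider the family of block-triangular maps, which has Brenier maps at one end and Knothe–Rosenblatt (KR) maps at the other. In the worst case, each additional block halves the convergence exponent of the map.

Consider a hidden signal $U_t\sim a(\cdot\mid U_{t-1})$ in $\mathbb R^n$ with observations $Y_t\sim h(\cdot\mid U_t)$. A filter alternates between propagating its current distribution through $a$, which gives a forecast $\eta$, and conditioning on the new observation. Write $\nu(dy,du)=h(dy\mid u)\,\eta(du)$. A transport filter performs the conditioning with a map satisfying

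$$T(y,\cdot)\#\eta=\nu(\cdot\mid y).\tag{1.1}$$

The forecast density is rarely available, so $T$ is selected from a model class using simulated samples.

Equation (1.1) has many solutions, and two of them are widely used. The optimal transport (OT) filter of [2] learns the conditional Brenier map, while the filters of Spantini, Baptista and Marzouk [16] are built from KR maps.

For the first choice, Al-Jarrah, Hosseini, Jin, Martino and Taghvaei [1] bound the error by an approximation bias plus a term governed by the entropy of the model. Under Poincaré inequalities their rate is nearly $N^{-1/2}$ for parametric models, with no smoothness assumption on the forecast density. A simple Brenier map can therefore be learned even when the forecast is too complicated to estimate.

One might expect the same of a simple KR map. It is also monotone and uniquely determined by its marginals, and it is a limit of Brenier maps for weighted costs [7]. We show that this expectation fails, already for models with two elements.

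### 1.1. Summary of contributions

In (i) and (ii), candidate maps are 2-bi-Lipschitz and have $k$ blocks. Measures are supported in the unit ball, and $\eta$ has Poincaré constant at most one.

(i) ***The exact rate for the map.*** For models with $M$ elements, the worst-case minimax error is
$$\Big(\frac{\log M}{N}\Big)^{2^{-k}}$$
up to constants depending only on $k$ (Theorems 2.3 and 2.4). The exponent is $1/2$ for Brenier maps and $2^{-n}$ for KR maps. The upper bound has a universal constant and allows misspecification.

(ii) ***The rate for the conditional distributions.*** An inaccurate map could still produce an accurate distribution. We show that this does not rescue triangular models when $\eta$ is known only through samples (Theorem 3.1). For general references in dimension $n\ge k+2^{k+1}$, the Wasserstein exponent is again exactly $2^{-k}$. For Bayesian updates with a binary observation and $k\ge2$, it equals $\max\{2^{-k},1/n\}$ up to a factor $2+o(1)$ as $n\to\infty$.

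(iii) ***An exponential separation for regular problems.*** We construct Bayesian updates on the unit cube with a known likelihood, Lipschitz densities between $1/2$ and $2$, and two candidate KR maps. Any update acting on single forecast samples needs more than $2^{n/5}$ training samples to reach accuracy $cn^{-4}$ (Theorem 3.2). With two Brenier candidates, $O(n^9)$ samples always suffice. The lower bound also holds for a filtering model that forgets its past in one step (Corollary 3.3).

### 1.2. Literature survey

The statistical theory of Brenier maps was developed by Hütter and Rigollet [11] for smooth classes, and by Divol, Niles-Weed and Pooladian [8] for general classes. Balakrishnan and Manole [6] give stability bounds under weak assumptions on the measures. The closest work to ours is [1], which treats conditional maps and filtering. For $k=1$, our upper bound is a finite-model version of the fast rates in [1, 8], and we claim no novelty for that case.

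For KR maps, Irons, Scetbon, Pal and Harchaoui [12] prove rates under smoothness assumptions and show that convergence can be arbitrarily slow without them. Wang and Marzouk [18] obtain minimax rates for density estimation. Both works use a known reference and infinite-dimensional classes, whereas our lower bounds hold for two Lipschitz candidates.

Balakrishnan [5] compares estimating the OT map with estimating any valid transport. Jorgensen, Baptista, Hoffmann and Marzouk [13] study the convergence of transport ensemble filters to their mean-field limits. To our knowledge, the dependence on the number of blocks and the posterior lower bounds below are new.

Several ingredients of our proofs are classical. Inequality (A.1) is a triangular version of the descent inequality for the difference-of-convex algorithm [15]. Hiding random perturbations in cells that are sampled at most once is a standard device in distribution testing [9, 14]. Magnifying a small motion through an oscillatory change of variables is reminiscent of the Anosov–Katok method [3].

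### 1.3. Notation

We write $|\cdot|$ for the Euclidean norm, $\#$ for push-forward, and $W_1$ for the Wasserstein-1 distance. The letters $c$ and $C$ denote positive universal constants that may change from line to line. The Poincaré constant of $\mu$ is the least $P$ such that $\operatorname{Var}_\mu f\le P\int|\nabla f|^2d\mu$ for all $f\in C^1$.

We use two standard facts [4]. The Poincaré constant of a product is the largest constant of its factors. Reweighting a measure by a density between $1/2$ and $2$ multiplies the constant by at most $4$.

### 1.4. Outline of the article

Section 2 treats the error in the map. Section 3 treats the error in the posterior and gives an application to filtering. Section 4 concludes. Complete proofs are in Appendices A and B.

## 2. Error analysis for triangular maps

### 2.1. Review of triangular transport

Split the state into $k$ blocks, $u=(u_1,\dots,u_k)$, of arbitrary positive dimensions adding up to $n$. Write $u_{\le j}=(u_1,\dots,u_j)$, and define $u_{<j}$ similarly.

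**Definition 2.1.** The class $\mathcal T_k$ consists of the bijections $T$ of $\mathbb R^n$ of the form
$$T(u)=\big(\nabla_{u_1}\phi_1(u_1),\ \nabla_{u_2}\phi_2(u_{\le2}),\ \dots,\ \nabla_{u_k}\phi_k(u_{\le k})\big)$$
such that each $\phi_j$ is $\frac12$-strongly convex in $u_j$, both $T$ and $T^{-1}$ are 2-Lipschitz, and $|T(0)|\le3$. We normalize $\phi_j(u_{<j},0)=0$.

A *model* is a finite set $\mathcal F$ of measurable maps $T:\mathcal Y\times\mathbb R^n\to\mathbb R^n$ with $T(y,\cdot)\in\mathcal T_k$ for every observation $y\in\mathcal Y$.

The case $k=1$ gives the conditional Brenier maps of [1], and $k=n$ gives KR maps. The observation is never moved, so it does not count as a block.

### 2.2. Problem setup

A *problem* consists of a reference $\eta$ on $\mathbb R^n$ and a joint law $\nu$ on $\mathcal Y\times\mathbb R^n$. It is *realizable* if some $T^\dagger\in\mathcal F$ satisfies (1.1). It is *Bayesian* if $\eta$ is the state marginal of $\nu$, as in filtering.

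As in [1], the data are independent samples
$$(Y_i,U_i)\sim\nu,\qquad V_i\sim\eta,\qquad i=1,\dots,N.$$
Estimators know the model and may be randomized. We write $\|\cdot\|$ for the norm of $L^2(\nu_{\mathcal Y}\otimes\eta)$, where $\nu_{\mathcal Y}$ is the law of the observation.

**Assumption 2.2.** The reference $\eta$ and the conditionals $\nu(\cdot\mid y)$ are supported in the unit ball, and $\eta$ has Poincaré constant at most one.

Other length scales are covered by rescaling the state, which does not change Lipschitz constants.

### 2.3. Statement of main results and overview of proofs

We first define the estimator. For $T,T'\in\mathcal F$ with potentials $\phi_j,\phi_j'$, put $f_j=\phi_j-\phi_j'$ and
$$Z_j(T,T')=f_j\big(Y,T'^{-1}(Y,U)\big)-f_j(Y,V)-\frac{\mathbf 1_{j=1}}{64}\,|\nabla_{u_1} f_1(Y,V)|^2 ,$$
where inverses are taken in the state variable. Let $\widehat Z_j$ be the average of $Z_j$ over the data, and let $D_j(T')=\max_{T\in\mathcal F}\widehat Z_j(T,T')\ge0$. The estimator is
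$$\widehat T\in\operatorname*{arg\,min}_{T'\in\mathcal F}\Big\{D_1(T')+\max_{j\ge2}D_j(T')^2\Big\},\tag{2.1}$$
with the second term omitted when $k=1$.

**Theorem 2.3 (Upper bound).** *Let $\mathcal F$ have $M\ge2$ elements and suppose Assumption 2.2 holds. For every measurable $T^\dagger$ satisfying (1.1),*
$$\mathbb E\|\widehat T-T^\dagger\|\le C\Big(\min_{T\in\mathcal F}\|T-T^\dagger\|^2+\frac{\log M}{N}\Big)^{2^{-k}} .$$

Infinite classes can be handled by applying the theorem to a net.

The proof learns the first block at the usual fast rate. Convexity then bounds the *squared* error of block $j$ by the error of the preceding blocks, so one square root is lost per block. The next theorem shows that no estimator can avoid these losses.

**Theorem 2.4 (Lower bound).** *Fix any block structure, and let $2\le M\le2^N$. There are a finite observation space, a model with at most $M$ elements, and a prior $\eta$ with a Lebesgue density, with the following property. Every estimator satisfies*
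$$\mathbb E\|\widehat T-T^\dagger\|\ge c^k\Big(\frac{\log M}{N}\Big)^{2^{-k}}$$
*on some realizable Bayesian problem that has prior $\eta$ and satisfies Assumption 2.2.*

In particular, as $\varepsilon\to0$, estimating a KR map to accuracy $\varepsilon$ can take order $\varepsilon^{-2^n}$ samples, even with two candidates and a known prior.

The mechanism is visible in the plane. Suppose the conditional law of $u_2$ oscillates as $u_1$ varies on a scale $r$. Moving $u_1$ by $\epsilon$ then forces a displacement of order $\epsilon/r$ in $u_2$. This displacement has Lipschitz constant of order $\epsilon/r^2$, so $r=\sqrt\epsilon$ is allowed. A change of size $\epsilon$ in the law thus produces a change of size $\sqrt\epsilon$ in the map.

Iterating this step raises two difficulties. Later coordinates must not inherit the fast oscillations of earlier ones, and the prior must retain a Poincaré inequality. Lemma A.3 resolves both.

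## 3. Error analysis for the posterior

### 3.1. Problem setup

An *update* is a Markov kernel $\widehat K(y,u;\cdot)$ built from the data. It is applied to a fresh sample $u\sim\eta$, and its error is
$$\mathcal W(\widehat K)=\int W_1\Big(\int\widehat K(y,u;\cdot)\,d\eta(u),\ \nu(\cdot\mid y)\Big)\,d\nu_{\mathcal Y}(y).$$
For a deterministic map, this is the mean conditional estimation error of [1] with the divergence $W_1$. An update need not belong to the model, and it need not be triangular or deterministic.

Two upper bounds are available. First, $\mathcal W(\widehat T)\le\|\widehat T-T^\dagger\|$, so Theorem 2.3 gives the exponent $2^{-k}$ for realizable problems.

Second, when the observation is a fair binary variable, one can ignore the model and return the empirical law of those $U_i$ with $Y_i=y$. This gives the exponent $1/n$ for $n\ge3$ [10].

### 3.2. Statement of main results and overview of proofs

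**Theorem 3.1.** *Fix a block structure and $N\ge1$. In each of the following cases there is a model with two elements such that every update obeys the stated bound on some realizable problem satisfying Assumption 2.2.*

1. *(General reference.) If $n\ge k+2^{k+1}$, then*
$$\mathbb E\,\mathcal W(\widehat K)\ge c^k\,n^{-3/2}\,N^{-2^{-k}}.$$
2. *(Bayesian update.) If $k\ge2$ and $n\ge3$, then*
$$\mathbb E\,\mathcal W(\widehat K)\ge n^{-C}N^{-\alpha},\qquad \alpha=\max\Big\{2^{1-k},\ \frac{2}{n-\lceil\log_2n\rceil}\Big\}.$$
*Here the problem is Bayesian, the likelihood is fixed and known, and the observation is a fair binary variable.*

By part 2, the curse of dimensionality is present once there are about $\log_2n$ blocks. For KR maps in high dimension, knowing the exact map up to two possibilities improves the worst-case exponent by a factor of at most $2+o(1)$ over having no model.

The priors in Theorems 2.4 and 3.1 have nonconvex supports for $k$ large enough, and they become more oscillatory as $N$ grows. The exponential sample complexity of KR models does not depend on either feature.

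**Theorem 3.2.** *For all sufficiently large $n$ there is a family of Bayesian problems on $[0,1]^n$ with the following properties.*

1. *The observation is uniform on $[-1,1]$, and all problems share the same likelihood.*
2. *All prior and posterior densities lie between $1/2$ and $2$ and are $Cn^4$-Lipschitz on the cube.*
3. *Each problem is solved by one of two fixed KR maps $T^0,T^1$, which satisfy $\operatorname{Lip}(T^\theta(y,\cdot)-\mathrm{Id})\le1/2$.*
4. *If $N\le2^{n/5}$, every update has $\mathbb E\,\mathcal W(\widehat K)\ge cn^{-4}$ on some problem of the family.*

Here the prior, the posteriors and the observation law all have universally bounded Poincaré constants, as in the fast rate of [1].

For a realizable model of Brenier maps with such a prior, rescaling Theorem 2.3 gives error at most $C\sqrt{n\log M/N}$. The same accuracy is then reached with $O(n^9\log M)$ samples.

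To prove both theorems, we take two maps that are hard to distinguish and add a random pattern to the prior. In the Bayesian case, the true map preserves this pattern. Extra coordinates divide the space into so many cells that the samples reveal almost nothing about it. An update that is accurate under both hypotheses must therefore preserve both patterns. We show that doing so prevents it from moving the mass that Bayes' rule requires.

### 3.3. An example application

Take a prior $\eta$ from Theorem 3.2. Consider the filtering model with $U_0\sim\eta$, transition kernel $a(\cdot\mid u)=\eta$, and the likelihood of that theorem. The transition density lies between $1/2$ and $2$, and the exact filter forgets its initial condition in one step. The minorization and filter stability hypotheses of [1] therefore hold.

**Corollary 3.3.** *Let $n$ be sufficiently large and fix $t\ge1$. Consider a filter whose approximation $\widehat\pi^t$ is obtained by applying a learned update to its forecast distribution. Suppose its training up to time $t$ uses at most $2^{n/5}$ simulated signal states. Then, for one of these models, the exact posterior $\pi^t$ satisfies*
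$$\mathbb E\,W_1(\widehat\pi^t,\pi^t)\ge cn^{-4}.$$

*Proof.* The exact and approximate forecasts both equal $\eta$, and each simulated state is an independent sample from $\eta$. The likelihood is the same in every model. The actual observations are independent and uniform in every model, so past observations act only as external randomness. Theorem 3.2 now applies. ∎

**Remark 3.4.** These results compare two kinds of structural knowledge: that the Brenier map is simple, and that the KR map is simple. They do not say that an OT filter solves our hard instances, since the lower bounds apply to every update.

The posterior bounds also require the reference to be unknown. They do not cover weighting or rejection schemes that use several fresh forecast samples for each output.

## 4. Conclusion

For finite models of 2-bi-Lipschitz maps with $k$ blocks, and under a Poincaré inequality, the worst-case exponent for learning the map is exactly $2^{-k}$. When the forecast is available only through samples, the loss also affects the posterior. The guarantees of [1] thus rely on the gradient structure of the whole map, and they do not extend to KR maps.

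Two questions remain open. One is the factor of two between our upper and lower posterior exponents for Bayesian problems. The other is the exact map exponent for priors with densities bounded above and below.

## Appendix A. Proofs for Section 2

### A.1. Proof of Theorem 2.3

Represent $U=T^\dagger(Y,X)$, where $X\sim\eta$ is independent of $(Y,V)$. We suppress the argument $Y$. For a pair $(T,T')$, put
$$X'=T'^{-1}(U),\qquad\Delta=X'-X .$$
Then $|X'|\le8$, and
$$\tfrac12|\Delta|\le|T'(X)-T^\dagger(X)|\le2|\Delta|.$$

The formula $\phi_j(u)=\int_0^1T_j(u_{<j},su_j)\cdot u_j\,ds$ shows that all potentials are bounded by $C$ and are $C$-Lipschitz on the ball of radius $9$. In particular, $|Z_j|\le C$.

*Population estimates.* Strong convexity in block $j$, together with $T'_j(X')=U_j$, gives
$$\phi_j(X')\ge\phi_j(X)+T_j(X)\cdot\Delta_j+\tfrac14|\Delta_j|^2-C|\Delta_{<j}|,$$
$$\phi'_j(X)\ge\phi'_j(X')-U_j\cdot\Delta_j+\tfrac14|\Delta_j|^2-C|\Delta_{<j}|.$$
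Adding these and using Young's inequality, we obtain
$$f_j(X')-f_j(X)\ge\tfrac14|\Delta_j|^2-|T(X)-T^\dagger(X)|^2-C|\Delta_{<j}|.\tag{A.1}$$

Let $T^*\in\mathcal F$ attain $B=\min_T\|T-T^\dagger\|$, and note that $\mathbb Ef_j(V)=\mathbb Ef_j(X)$.

For the pair $(T^*,T')$ we have $\|\nabla f_1\|\le B+2\|\Delta_1\|$. Hence (A.1) yields
$$\mathbb EZ_1(T^*,T')\ge\tfrac18\|\Delta_1\|^2-2B^2,\qquad
\mathbb EZ_j(T^*,T')\ge\tfrac14\|\Delta_j\|^2-B^2-C\|\Delta_{<j}\|\quad(j\ge2).\tag{A.2}$$

For the pair $(T,T^*)$ we have $\|\Delta\|\le2B$. Since $\nabla f_1$ is 4-Lipschitz,
$$f_1(X')-f_1(X)\le|\nabla f_1(X)||\Delta_1|+2|\Delta_1|^2 .$$
Therefore
$$\mathbb EZ_1(T,T^*)\le CB^2-\tfrac1{128}\|\nabla f_1\|^2,\qquad \mathbb EZ_j(T,T^*)\le CB\quad(j\ge2).\tag{A.3}$$

The Poincaré inequality, applied conditionally on $Y$, gives $\mathbb E(f_1(X)-f_1(V))^2\le2\|\nabla f_1\|^2$. Together with the Lipschitz bound on $f_1$, this shows that every pair satisfies
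$$\mathbb EZ_1^2\le C\big(\|\Delta_1\|^2+\|\nabla f_1\|^2\big).\tag{A.4}$$

*Sampling error.* Let $t\ge0$ and $\varepsilon^2=(\log(2kM^2)+t)/N$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$,
$$|\widehat Z_j-\mathbb EZ_j|\le C\big(\varepsilon(\mathbb EZ_j^2)^{1/2}+\varepsilon^2\big)$$
for all $j$ and all pairs. Work on this event and put $\tau=B+\varepsilon$. Since the estimation error is always bounded, we may assume $\tau\le1$.

By (A.3), (A.4) and Young's inequality,
$$D_1(T^*)\le C\tau^2,\qquad D_j(T^*)\le C\tau\quad(j\ge2).$$
By (2.1), the same bounds hold for $\widehat T$, with a larger constant. Applying (A.2) and (A.4) to the pair $(T^*,\widehat T)$ now gives
$$\|\Delta_1\|\le C\tau,\qquad\|\Delta_j\|^2\le C(\tau+\|\Delta_{<j}\|)\quad(j\ge2).$$

*Recursion.* The numbers $E_j=\tau+\|\Delta_{\le j}\|$ are at most $10$. They therefore satisfy $E_j^2\le C_0E_{j-1}$ for a universal $C_0$. It follows that $E_k/C_0\le(E_1/C_0)^{2^{1-k}}$, and so
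$$\|\widehat T-T^\dagger\|\le C\tau^{2^{1-k}}\le C(1+t)\Big(B^2+\frac{\log M}N\Big)^{2^{-k}}.$$
The last step uses that $k^{2^{-k}}$ is bounded. Integrating the tail in $t$ completes the proof. ∎

### A.2. Amplifiers

All our lower bounds use the following object. In this subsection the coordinates $x_1,\dots,x_k$ are scalars.

**Definition A.1.** Let $0<\epsilon\le\delta\le10^{-4}$ and $0<p\le1$. An *$(\epsilon,\delta,p)$-amplifier* on $\mathbb R^k$ is a vector field $v$, with flow $\Sigma^t$, together with a probability measure $\mu$, such that:

1. $v_1\equiv\epsilon$, and $v_j$ depends only on $x_{\le j}$;
2. $\mu$ is the law of $\Sigma^{X_1/\epsilon}(0,\xi)$, where $X_1$ is uniform on $[0,1]$ and $\xi$ is an independent random vector in $\mathbb R^{k-1}$;
3. $|v|\le2\delta$, $|v_k|\le\delta$ and $\operatorname{Lip}(v)\le10^{-3}p$;
4. $\int_{\{1/4\le x_1\le3/4\}}|v_k|\,d\mu\ge p\delta$.

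Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[0,1]$, equals one on $[1/4,3/4]$, and satisfies $|\chi'|\le5$. For $a\in[-1,1]$, define
$$L_a(x)=\Sigma^{-a\chi(x_1)}(x),\qquad\mu_a=\big(1-a\epsilon\chi'(x_1)\big)\mu .$$

**Lemma A.2.** *The maps $L_a$ are triangular, and $(a,x)\mapsto L_a(x)-x$ is $\frac1{100}$-Lipschitz. Moreover, $L_a\#\mu_a=\mu$ and*
$$\big|(L_ax)_k-x_k+a\chi(x_1)v_k(x)\big|\le10^{-3}p\delta.\tag{A.5}$$

*Proof.* Triangularity follows from property 1. The Lipschitz constant is at most $e^{\operatorname{Lip}(v)}-1+12\delta<1/100$.

The map $L_a$ keeps each point on its trajectory and replaces $x_1$ by $x_1-a\epsilon\chi(x_1)$. This is the distribution function of the first marginal of $\mu_a$. Under $\mu_a$, the trajectory label $\xi$ is still independent of $x_1$ and has the same law. Hence $L_a\#\mu_a=\mu$.

Finally, (A.5) follows by integrating $|v_k(\Sigma^tx)-v_k(x)|\le2\delta|t|\operatorname{Lip}(v)$. ∎

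**Lemma A.3.** *For every $k\ge1$ and $\epsilon_0\in(0,1]$ there is an amplifier with*
$$\epsilon\le\epsilon_0,\qquad\delta\ge c^k\epsilon_0^{\,2^{1-k}},\qquad p=100^{-k}.$$
*Its measure has a density, is supported in $[-8,8]^k$, and has Poincaré constant at most $C^k$.*

*Proof.* Put
$$\gamma=10^{-4}p,\qquad q=96\big\lceil\epsilon_0^{-2^{1-k}}\big\rceil,\qquad\delta_j=\gamma\,q^{-2^{k-j}} .$$
Then $\epsilon=\delta_1$ and $\delta=\delta_k$ satisfy the stated bounds. The ratios $r_j=\delta_j/\delta_{j-1}$ are multiples of $96$, and $\delta_jr_j=\gamma$. For $k=1$ the uniform measure works, so assume $k\ge2$.

*Step 1: the field.* Let $\psi$ be the even, 24-periodic function given on $[0,12]$ by
$$\psi(s)=\begin{cases}0,&0\le s\le2,\\ \min\{s-2,\,1,\,7-s\},&2\le s\le7,\\-\min\{s-7,\,1,\,12-s\},&7\le s\le12.\end{cases}$$
Its primitive $\Psi(s)=\int_0^s\psi$ is odd and 24-periodic. It vanishes on $[-2,2]$ and satisfies $|\Psi|\le4$. In each period, $\Psi$ crosses $[1,3]$ once upward and once downward, at speed exactly one.

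Let $\kappa$ vanish on $(-\infty,-7]$, equal one on $[-6,\infty)$, and be linear in between. Define $v_1=\delta_1$ and
$$v_j(x)=\delta_j\,\psi(r_jx_{j-1})\,\mathbf 1_{[0,1]}(x_{j-1})\,\kappa(x_j),\qquad j\ge2 .$$
This field is continuous because $\psi(0)=\psi(r_j)=0$. Its Jacobian is bidiagonal, with entries bounded by $\gamma$. Thus properties 1 and 3 hold.

*Step 2: the trajectories.* Let $x(t,\xi)=\Sigma^t(0,\xi_2,\dots,\xi_k)$ for $0\le t\le1/\epsilon$. A *pass* of coordinate $j$ is a time interval during which $x_j$ crosses $[0,1]$, in either direction, at constant speed $\delta_j$. The first coordinate makes a single pass.

Suppose $x_{j-1}$ visits $(0,1)$ only during passes. On a pass that starts at time $t_0$, the quantity $r_jx_{j-1}$ equals either $\delta_j(t-t_0)$ or $r_j-\delta_j(t-t_0)$. Since $\psi$ is even and periodic, both cases give
$$\dot x_j=\delta_j\,\psi\big(\delta_j(t-t_0)\big)\,\kappa(x_j).$$
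Each pass contains a whole number of periods. Writing $\Phi$ for the flow of $\kappa$, we conclude that
$$x_j(t)=\Phi^{\Psi_j(t)}(\xi_j),\tag{A.6}$$
where $\Psi_j(t)=\Psi(\delta_j(t-t_0))$ during passes of $x_{j-1}$, and $\Psi_j(t)=0$ otherwise. The function $\Psi_j$ depends only on $\xi_{<j}$.

If $\xi_j\in[-2,-1]$, then $x_j=\xi_j+\Psi_j$. In this case $x_j$ also visits $(0,1)$ only during passes, and these fill $1/12$ of each period. The induction can therefore continue.

If instead $\xi_j\in[-8,-7]$, then $x_j$ never moves, whatever the other coordinates do.

*Step 3: the measure.* Define the boxes
$$\Xi_j=[-2,-1]^{j-2}\times[-8,-1]\times[-8,-7]^{k-j}\quad(2\le j\le k),$$
$$\Theta_j=[-2,-1]^{j-1}\times[-8,-7]^{k-j}\quad(1\le j\le k).$$
Let $m_j$ and $\lambda_j$ be the laws of $x(X_1/\epsilon,\xi)$ when $\xi$ is uniform on $\Xi_j$ and $\Theta_j$, respectively. Both $\lambda_{j-1}$ and $\lambda_j$ are at most $7m_j$. Set
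$$\mu=\frac1{k-1}\sum_{j=2}^km_j .$$
Property 2 and the support bound hold. The measure has a density because $(t,\xi)\mapsto x(t,\xi)$ is bi-Lipschitz.

The middle half of the time interval consists of whole periods of $x_2$, since $96$ divides $r_2$. For $\xi\in\Theta_k$, passes of $x_k$ fill a fraction $12^{1-k}$ of that half. The integral in property 4 is therefore at least
$$\frac{12^{1-k}\,\delta}{14(k-1)}\ge p\delta .$$

*Step 4: the Poincaré inequality.* We claim that for $f\in C^1$ and $2\le j\le k$,
$$\int f^2dm_j\le18\int f^2d\lambda_{j-1}+C\int|\nabla f|^2dm_j.\tag{A.7}$$

Fix all coordinates of $\xi\in\Xi_j$ except $\xi_j$, and write the trajectory as $x(t,\xi_j)$. Coordinates after the $j$th do not move, so its speed is at most $2\delta_j$.

Divide $[0,1/\epsilon]$ into windows $I$ of length $24/\delta_j$. The set where $\Psi_j\ne0$ is contained in intervals of length $20/\delta_j$, separated by gaps of length at least $4/\delta_j$. Hence
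$$I_0=\{t\in I:\Psi_j(t)=0\}$$
has measure at least $|I|/6$. By (A.6), at times in $I_0$ we have $x_j=\xi_j$, and the other coordinates do not depend on $\xi_j$.

Take $t\in I$, $t'\in I_0$, $\xi_j\in[-8,-1]$ and $\xi_j'\in[-8,-7]$. Follow the trajectory from time $t$ to time $t'$, then move along the $j$th axis. This gives
$$|f(x(t,\xi_j))|\le|f(x(t',\xi_j'))|+\int_{-8}^{-1}|\nabla f(x(t',r))|\,dr+2\delta_j\int_I|\nabla f(x(s,\xi_j))|\,ds .$$
Square this inequality and apply Cauchy–Schwarz. Then average over $t,t',\xi_j,\xi_j'$, using $|I_0|\ge|I|/6$ and $2\delta_j|I|=48$. Averaging over the windows and the remaining coordinates of $\xi$ proves (A.7).

The measure $\lambda_1$ is uniform on a unit cube. After subtracting the $\lambda_1$-mean from $f$, we have
$$\int f^2d\lambda_1\le\int|\nabla f|^2d\lambda_1\le7\int|\nabla f|^2dm_2 .$$
Iterating (A.7) with $\lambda_j\le7m_j$ gives $\int f^2d\mu\le C^k\int|\nabla f|^2d\mu$. ∎

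*Embedding into blocks.* Suppose $S$ is triangular in $\ell\le k$ scalar coordinates, with $\operatorname{Lip}(S-\mathrm{Id})\le1/2$. Let it act on the first coordinate of each of the first $\ell$ blocks, and leave all other coordinates fixed.

The resulting map is a 2-bi-Lipschitz bijection. Within each block it acts coordinatewise with slopes at least $1/2$, so it is the gradient of a $\frac12$-strongly convex function of that block. If it sends some point of the unit ball into the unit ball, it also satisfies $|T(0)|\le3$ and belongs to $\mathcal T_k$. We use this embedding, after rescaling, in the proofs of Theorems 2.4 and 3.1.

### A.3. Proof of Theorem 2.4

Let $m=\lfloor\log_2M\rfloor$, and take the amplifier of Lemma A.3 with $\epsilon_0=\frac1{10}\sqrt{m/N}$. Let the observation $y=(l,s)$ be uniform on $\{1,\dots,m\}\times\{-1,1\}$. For $\omega\in\{0,1\}^m$, define
$$\nu^\omega(\cdot\mid l,s)=\mu_{s\omega_l},\qquad T^\omega((l,s),\cdot)=L_{s\omega_l}^{-1}.$$
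Since $\mu_1+\mu_{-1}=2\mu$, each problem is Bayesian with prior $\mu$. By Lemma A.2, it is realized by $T^\omega$.

We apply Assouad's method [17] to the $L^1(\nu_{\mathcal Y}\otimes\mu)$ loss, which is an average over $l$. By (A.5) and property 4,
$$\int|L_{\pm1}^{-1}x-x|\,d\mu\ge\tfrac12\int|x-L_{\pm1}x|\,d\mu\ge\frac{p\delta}4 .$$

If $\omega$ and $\omega'$ differ only in that $\omega_l=1$ and $\omega'_l=0$, then $\mathrm{KL}(\nu^\omega\|\nu^{\omega'})\le25\epsilon^2/m$. By Pinsker's inequality, the two data laws are within total variation distance $1/2$. The triangle inequality then shows that the expected loss at index $l$, averaged over these two problems, is at least $p\delta/16$.

Averaging over $\omega$ and $l$, we find a problem on which
$$\mathbb E\|\widehat T-T^\omega\|\ge\frac{p\delta}{16}\ge c^k\Big(\frac mN\Big)^{2^{-k}} .$$

Finally, embed the construction in $\mathbb R^n$, with the unused coordinates independent and uniform on a centered cube of diameter one. These coordinates carry no information, so the argument is unchanged. Rescaling by $C^{-k}$ gives Assumption 2.2 and changes only the value of $c$. ∎

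## Appendix B. Proofs for Section 3

### B.1. From an amplifier to a hard update

Fix an $(\epsilon,\delta,p)$-amplifier on $\mathbb R^k$ and integers $d,G\ge1$. Divide $[0,1]^d$ into $J=G^d$ equal cells. On each cell, let $b$ be a rescaled copy of
$$b_0(z)=\sin(2\pi z_1)\min\big\{1,\ 8d\operatorname{dist}(z,\partial[0,1]^d)\big\},$$
and set $b=0$ outside the cube. Then $b$ has mean zero on each cell and vanishes on cell boundaries. It also satisfies
$$|b|\le1,\qquad\int|b|\ge\frac2\pi-\frac14\ge\frac13,\qquad\operatorname{Lip}(b)\le15dG .$$

We treat two constructions together.

- **Case I.** The state is $u=(x,z)$. Put $\eta^0=\mu\otimes\mathrm{Leb}$ and $a(u)=1$.
- **Case II.** The state is $u=(x_0,x,z)$. Put $\eta^0=\mathrm{Leb}\otimes\mu\otimes\mathrm{Leb}$, and let $a(u)$ be $x_0$ clipped to $[0,1]$.

Here $\mathrm{Leb}$ denotes the uniform law on the appropriate unit cube.

Let $\theta\in\{0,1\}$, and let $\sigma$ assign a complex number of modulus one to each cell. Define
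$$H_\theta(u)=b(z)\exp\big(\mathrm i\,(L_{\theta a(u)}x)_k/\delta\big),\qquad F_{\theta,\sigma}(u)=\operatorname{Re}\big(\sigma_{\mathrm{cell}(z)}H_\theta(u)\big),$$
$$\eta^\theta=\big(1-\theta a(u)\epsilon\chi'(x_1)\big)\eta^0,\qquad\eta_{\theta,\sigma}=\big(1+\tfrac14F_{\theta,\sigma}\big)\eta^\theta .$$
These are probability measures that give mass $1/J$ to each cell. The functions $H_\theta$ and $F_{\theta,\sigma}$ are bounded by one and are globally Lipschitz with constant
$$\Lambda=15dG+2/\delta .$$

*The problems in Case I.* There is a single observation value. The reference is $\eta_{0,\sigma}$ and the target is $\eta_{\theta,\sigma}$. By Lemma A.2, the map $T^\theta(x,z)=(L_\theta^{-1}x,z)$ transports one to the other.

*The problems in Case II.* The prior is $\eta_{\theta,\sigma}$. Let $\nu_{\mathcal Y}$ be uniform on either $\{-1,1\}$ or $[-1,1]$, and take the likelihood
$$h(dy\mid u)=\big(1+yg(x_0)\big)\,\nu_{\mathcal Y}(dy),\qquad g(x_0)=\tfrac14(2x_0-1).$$

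Under $\eta^\theta$, the triple $(x_0,L_{\theta x_0}x,z)$ has law $\eta^0$. The function $F_{\theta,\sigma}$ depends only on its last two entries. Hence, under the prior, $x_0$ is uniform and independent of those entries. The observation therefore has law $\nu_{\mathcal Y}$, and the posterior is $(1+yg)\eta_{\theta,\sigma}$.

Let $R_y$ be the increasing map from the uniform law on $[0,1]$ to the density $1+yg$, extended by the identity. The Bayesian update is realized by
$$T^\theta(y,\cdot)=Q_\theta^{-1}\circ(R_y\times\mathrm{Id})\circ Q_\theta,\qquad Q_\theta(u)=(x_0,L_{\theta a(u)}x,z).$$
This map is triangular. Since $\operatorname{Lip}(R_y-\mathrm{Id})\le1/3$ and $\operatorname{Lip}(Q_\theta-\mathrm{Id})\le1/100$, it satisfies $\operatorname{Lip}(T^\theta-\mathrm{Id})\le1/2$.

In both cases the model $\{T^0,T^1\}$ does not depend on $\sigma$.

**Proposition B.1.** *There is a universal $c_*\in(0,1)$ with the following property. If*
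$$\epsilon\le c_*p^2N^{-1/2},\qquad J\ge N^2/(c_*p^2),\tag{B.1}$$
*then, in either case, every update satisfies $\mathbb E\,\mathcal W(\widehat K)\ge cp^2/\Lambda$ for some $(\theta,\sigma)$.*

*Proof.* Choose the phases $\sigma$ independently and uniformly on the unit circle. It suffices to bound the risk averaged over $\sigma$ and summed over $\theta$.

In Case II the likelihood is known, so the simulated observations are a randomized function of the sampled states. After conditioning on all auxiliary randomness, we may assume in both cases that the update is a function of the $2N$ sampled states.

*Step 1: the data hide the hypothesis.* Let $\mathcal E$ be the event that the $2N$ states lie in different cells. Its probability is at least $1-2N^2/J$.

On $\mathcal E$, averaging over $\sigma$ replaces each factor $1+F/4$ in the density of the data by one. The resulting laws are restrictions of products of copies of $\eta^0$ and $\eta^1$. By Pinsker's inequality, the products for $\theta=0$ and $\theta=1$ are within total variation distance $5\epsilon\sqrt N$.

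For small $c_*$, the two averaged data laws therefore have a common part of mass at least $1/2$ inside $\mathcal E$.

Fix data in $\mathcal E$. In Case II, also fix $y$ with $|y|\ge1/2$; such observations have probability at least $1/2$. The update is now a fixed kernel $K$. Let $w_\theta$ be its conditional expected $W_1$ error under hypothesis $\theta$. It is enough to prove
$$w_0+w_1\ge cp^2/\Lambda.\tag{B.2}$$

*Step 2: test functions.* Given the data and $\theta$, the phases of unvisited cells remain independent and uniform. Resampling the other phases changes the reference and the target by at most $CN/J$ in total variation. We may thus treat all phases as independent and uniform, at that cost for bounded test functions.

Put
$$e=\Lambda(w_0+w_1)+N/J+\epsilon .$$
Set $\theta'=0$ and $g=0$ in Case I, and set $\theta'=\theta$ in Case II. For any real functions $\varphi_\sigma$ bounded by $2$ and with Lipschitz constant at most $2\Lambda$, Kantorovich duality gives
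$$\Big|\mathbb E_\sigma\Big[\int K\varphi_\sigma\,d\eta_{\theta',\sigma}-\int\varphi_\sigma\,(1+yg)\,d\eta_{\theta,\sigma}\Big]\Big|\le Ce.\tag{B.3}$$
Replacing the base measure $\eta^1$ by $\eta^0$ in these integrals costs at most $C\epsilon$, which is included in $e$.

Let $U\sim\eta^0$ and $U'\sim K(U,\cdot)$. If $\varphi$ does not depend on $\sigma$, then (B.3) becomes
$$\mathbb E\varphi(U')=\mathbb E\big[\varphi(U)(1+yg(U))\big]+O(e).\tag{B.4}$$
In particular, $\mathbb Eb(U')^2=\mathbb Eb(U)^2+O(e)$.

*Step 3: the update must respect both patterns.* Let $A$ be the event that $U$ and $U'$ lie in the same cell. We have $\mathbb E_\sigma F_{\theta,\sigma}=0$ and
$$\mathbb E_\sigma\big[F_{\theta',\sigma}(U)F_{\theta,\sigma}(U')\big]=\tfrac12\mathbf 1_A\operatorname{Re}\big(H_{\theta'}(U)\overline{H_\theta(U')}\big).$$
Taking $\varphi_\sigma=F_{\theta,\sigma}$ in (B.3) therefore yields
$$\mathbb E\Big[\mathbf 1_A\operatorname{Re}\big(H_{\theta'}(U)\overline{H_\theta(U')}\big)\Big]=\mathbb Eb(U)^2+O(e).$$

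Since $|H_\theta|=|b|$, it follows that
$$\mathbb E\Big[|H_{\theta'}(U)|^2+|H_\theta(U')|^2-2\,\mathbf 1_A\operatorname{Re}\big(H_{\theta'}(U)\overline{H_\theta(U')}\big)\Big]\le Ce .$$
Both on and off $A$, the integrand is at least $\frac12|H_\theta(U')-H_{\theta'}(U)|^2$. Hence
$$\mathbb E|H_\theta(U')-H_{\theta'}(U)|\le C\sqrt e,\qquad\theta=0,1.\tag{B.5}$$

*Step 4: the requirements are incompatible.* Take $\varphi=|H_1-H_0|$, and put $\omega(x)=\chi(x_1)|v_k(x)|/\delta$. Then $0\le\omega\le1$ and $\int\omega\,d\mu\ge p$. By (A.5),
$$\Big|\varphi(u)-2|b(z)|\sin\frac{a(u)\omega(x)}2\Big|\le10^{-3}p\,|b(z)|.\tag{B.6}$$
On $[0,1]$, the function $a\mapsto2\sin(a\omega/2)$ has derivative at least $7\omega/8$.

In Case I, (B.6) gives $\mathbb E\varphi(U)\ge cp$, while (B.5) gives $\mathbb E\varphi(U')\le C\sqrt e$. By (B.4),
$$cp\le C(\sqrt e+e).$$

In Case II, we have $\int_0^1g=0$ and $\int_0^1x_0g=1/24$. Every nondecreasing function has a nonnegative integral against $g$. Thus (B.6) gives
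$$\mathbb E[\varphi(U)g(U)]\ge\frac13\Big(\frac{7p}{192}-\frac{p}{4000}\Big)\ge cp .$$
On the other hand, (B.5) gives $|\mathbb E\varphi(U')-\mathbb E\varphi(U)|\le C\sqrt e$. Since $|y|\ge1/2$, (B.4) again implies $cp\le C(\sqrt e+e)$.

In both cases, $e\ge cp^2$. By (B.1), $N/J+\epsilon\le2c_*p^2$. Choosing $c_*$ small enough proves (B.2). ∎

### B.2. Proof of Theorem 3.1

In both parts, apply Lemma A.3 with $\epsilon_0=c_*p^2N^{-1/2}$, and choose
$$G=\big\lceil(N^2/(c_*p^2))^{1/d}\big\rceil .$$
Then (B.1) holds.

For part 1, use Case I with an amplifier on $\mathbb R^k$ and $d=n-k$. We have $\delta\ge c^kN^{-2^{-k}}$. Also $G\le C^kN^{2/d}$, and $2/d\le2^{-k}$ by hypothesis. Proposition B.1 gives the lower bound
$$c^kn^{-1}N^{-2^{-k}} .$$

The references have densities between $1/2$ and $2$ with respect to the product measure $\eta^0$. Their Poincaré constants are therefore at most $C^k$. All measures are supported in the ball of radius $8\sqrt n$. Embed the coordinates of $x$ into successive blocks, and rescale by $(C^k\sqrt n)^{-1}$. Assumption 2.2 then holds, and part 1 follows.

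For part 2, put $\ell=\min\{k,\lceil\log_2n\rceil\}$, so that $2\le\ell<n$. Use Case II with a binary observation, an amplifier on $\mathbb R^{\ell-1}$, and $d=n-\ell$. Embed $x_0,\dots,x_{\ell-1}$ into the first $\ell$ blocks.

Now $\delta\ge c^\ell N^{-2^{1-\ell}}$. After rescaling by $(C^\ell\sqrt n)^{-1}$, Proposition B.1 gives the lower bound
$$c^\ell\,n^{-3/2}\,N^{-\max\{2^{1-\ell},\,2/(n-\ell)\}} .$$
By the choice of $\ell$, this is at least $n^{-C}N^{-\alpha}$. ∎

### B.3. Proof of Theorem 3.2

We need a second amplifier, which gains a constant factor per coordinate and has a regular density.

**Lemma B.2.** *For every $k\ge2$ there is an amplifier with $p=1/4$, $\delta=c_0k^{-4}$ and $\epsilon=2^{1-k}\delta$, where $c_0>0$ is universal. Its measure has a density $\rho$ on $[0,1]^k$ with $|\log\rho|\le1/10$ and $|\nabla\log\rho|\le Ck^{3/2}$.*

*Proof.* Let $\beta=1/(20k)$. Choose a smooth $\kappa:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to one on $[\beta,1-\beta]$, with
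$$|\kappa'|\le2/\beta,\qquad|\kappa''|\le C/\beta^2 .$$
Let $\Phi$ be its flow.

By smoothing a triangle wave, choose a smooth function $\zeta$ with
$$|\zeta|\le\beta^2,\qquad|\zeta'|\le2,\qquad|\zeta''|\le C\beta^{-3},$$
such that $|\zeta'|=2$ on $[0,1]$ outside a set of measure at most $\beta$.

Let $x_1,\xi_2,\dots,\xi_k$ be independent and uniform on $[0,1]$, and define $\mu$ as the law of the chain
$$x_j=\Phi^{\zeta(x_{j-1})}(\xi_j),\qquad j\ge2 .$$
If $x_1$ moves at speed $\epsilon$ while $\xi$ is held fixed, then $x$ follows the field
$$v_j(x)=\epsilon\prod_{i=2}^j\kappa(x_i)\,\zeta'(x_{i-1}).$$
This gives properties 1 and 2.

We have $|v_j|\le2^{j-1}\epsilon$ and $|\partial_iv_j|\le C2^{j-1}\epsilon\beta^{-3}$. Hence $|v|\le2\delta$ and $\operatorname{Lip}(v)\le Ck^{7/2}\delta$. Property 3 follows for small $c_0$.

The change of variables formula gives
$$\log\rho(x)=\sum_{j=2}^k\int_0^{-\zeta(x_{j-1})}\kappa'\big(\Phi^s(x_j)\big)\,ds .$$
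Thus $|\log\rho|\le2k\beta=1/10$, and each partial derivative of $\log\rho$ is bounded by $C/\beta$.

Finally, $|v_k|=\delta$ outside a set of Lebesgue measure at most $3k\beta=3/20$. That set has $\mu$-measure less than $1/4$, which gives property 4. ∎

To prove the theorem, use Case II with this amplifier and with
$$k=\lfloor n/2\rfloor,\qquad d=n-k-1,\qquad G=2 .$$
Take the observation to be uniform on $[-1,1]$. Statements 1 and 3 were verified in Section B.1.

Each prior density is the product of $\rho$, a factor within $5\epsilon$ of one, and a factor in $[3/4,5/4]$. Each posterior density has one further factor in $[3/4,5/4]$. Since
$$e^{-1/10}(3/4)^2>\tfrac12,\qquad e^{1/10}(5/4)^2<2,$$
all these densities lie between $1/2$ and $2$ for large $n$. Their Lipschitz constants are at most $C(\Lambda+k^{3/2})\le Cn^4$. This proves statement 2.

Finally, $\epsilon\le2^{1-k}$ and $J\ge2^{n/2-1}$. For large $n$, condition (B.1) therefore holds whenever $N\le2^{n/5}$. Proposition B.1 gives an error of at least $c/\Lambda\ge cn^{-4}$, which is statement 4. ∎
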